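\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bl}{\boldsymbol\lambda}
\title{A short proof of the threshold theorem \\ for elementary absorbing sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the threshold theorem of Tomasoni, Bellini and Ferrari. The theorem concerns saturated Min-Sum decoding of an elementary absorbing set with variable nodes of degree three, when the messages coming from the rest of the graph are correct and saturated. It states that, if all channel log-likelihood ratios exceed the threshold of the set, the internal messages become correct and saturated in finite time, from any initial state. Our proof sums one inequality over the iterations, and needs neither an analysis of limit cycles nor quantization. It covers every schedule that propagates each message once per iteration. It also shows that $\lceil 2N/\Delta\rceil$ iterations suffice, where $N$ is the number of internal messages and $\Delta$ is the margin above the threshold. The original argument gives a bound exponential in $N$.
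\end{abstract}

\section{Introduction}
\label{sec-intro}

The error floor of a Low-Density Parity-Check (LDPC) code is usually due to small subgraphs of its Tanner graph in which wrong messages sustain each other. Such subgraphs have been studied as \emph{trapping sets} \cite{Ric} and as \emph{Absorbing Sets} (ASs) \cite{Dol}. In \cite{SchZha} their effect on unsaturated decoders is predicted through a linear model.

In \cite{TBF}, Tomasoni, Bellini and Ferrari consider a Min-Sum (MS) decoder with saturation. They assign to each elementary AS a \emph{threshold} $\tau$, the highest level that the smallest channel Log-Likelihood Ratio (LLR) can have at a wrong equilibrium. Their main result \cite[Theorem VI.1]{TBF} is that this static parameter governs the dynamics of their model: above $\tau$, every trajectory reaches the correct state after finitely many iterations. Later works treat other variable node degrees \cite{TBFj}, a fast evaluation of $\tau$ and scaled MS decoding \cite{ITW}, and the interpretation of $\tau$ through feedback loops \cite{Flow}.\footnote{Only the abstracts of \cite{TBFj,ITW,Flow} were available to us, so we make no comparison with their proofs. Statement numbers refer to \cite{TBF}.}

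The proof in \cite{TBF} has four stages. The first shows that equilibria and \emph{generalized} equilibria give the same threshold. The second excludes limit cycles, by means of an augmented system and a partition of the identity matrix. The third counts the states of a quantized decoder. The fourth passes to real messages by approximation and comparison. The resulting bound on the number of iterations is exponential in the number $N$ of messages inside the AS.

The general theory of monotone systems offers another route. A saturated linear system with a nonnegative matrix, started from its lowest state and updated in parallel, converges to its least equilibrium; see, e.g., \cite[Proposition 1]{MCF}. To obtain the threshold theorem, one then adds a comparison argument for the other initial states, an argument for the other schedules, as in the theory of asynchronous iterations \cite{BerTsi}, and a local argument showing that the limit is reached in finite time. This route gives no bound on that time.

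In this paper, we keep a short form of the first stage of \cite{TBF}, which we prove in full, and replace everything else with a telescoping sum. We track the lowest value that each message will ever take from the present iteration onward. If the channel LLRs exceed $\tau$ by $\Delta$, the sum of these values must grow by at least $\Delta$ per iteration until the AS is corrected. As the sum lies between $-N$ and $N$, $\lceil 2N/\Delta\rceil$ iterations suffice. Initial states, schedules and finite termination require no separate treatment.

Two ingredients are borrowed. The decreasing iteration in Theorem \ref{thm-test} is a classical argument for monotone maps, also used in \cite[Theorem IV.1]{TBF}. The infimum over future iterations extends the minimum over one period of a cycle, taken in \cite[Theorem V.1]{TBF}. Our contribution is to regard this infimum, \emph{at every finite iteration}, as a witness of a wrong equilibrium for a weaker channel.

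Section \ref{sec-model} recalls the model, and Section \ref{sec-equilibria} defines the threshold. Section \ref{sec-above} proves the main theorem. Section \ref{sec-additional}, on which that proof does not depend, discusses sharpness and other decoders. Conclusions are drawn in Section \ref{sec-conclusions}.

\section{System model and notation}
\label{sec-model}

We adopt the model of \cite{TBF}. A set of $a$ Variable Nodes (VNs) is an \emph{elementary} AS if each adjacent Check Node (CN) is joined to it once or twice, and each of its VNs has more CNs of the second kind than of the first. All VNs have degree three. The all-zero codeword is transmitted, and messages are clipped by
\begin{equation}
 \sat(x)\triangleq\max\left(-1,\min(x,1)\right).
\end{equation}
All messages arriving from the rest of the graph are assumed equal to $+1$. Hence a CN of the first kind delivers $+1$, and a CN of the second kind passes messages unchanged between its two VNs in the AS.

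Let $\bx\in[-1,1]^N$ collect the messages sent by the VNs of the AS to CNs of the second kind, and let $\bl\in\mathbb{R}^a$ collect the channel LLRs. The binary $N\times N$ \emph{routing} matrix $\bA$ has $A_{i,j}=1$ iff $x_j$ is an input in the computation of $x_i$. Its rows have weight one or two. The binary $N\times a$ \emph{repetition} matrix $\bR$ has a single $1$ in each row, marking the VN that emits the message. We write $\one$ for an all-ones vector. Inequalities, infima and scalar functions act on vectors entry by entry, whereas $\min(\bl)$ is the smallest entry of $\bl$.

Each message is the clipped sum of a channel LLR and two inputs. An internal input comes from the previous iteration or from the current one, according to the schedule. Thus, for $k\geq1$,
\begin{multline}\label{eq-evolution}
 \bx^{(k)}=\sat\Big(\bar{\bA}\big(\bx^{(k-1)}-\one\big)+\underline{\bA}\big(\bx^{(k)}-\one\big)\\
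 +2\cdot\one+\bR\bl\Big)
\end{multline}
where $\bar{\bA}$ and $\underline{\bA}$ are binary and $\bar{\bA}+\underline{\bA}=\bA$. This is how \cite[Section V]{TBF} describes an arbitrary schedule that propagates each message once per iteration. Parallel decoding corresponds to $\underline{\bA}=\mathbf{0}$. We also allow the splitting of $\bA$ to change with $k$.

A \emph{trajectory} is any sequence $\bx^{(0)},\bx^{(1)},\ldots$ in $[-1,1]^N$ satisfying \eqref{eq-evolution}. The correct state is $\bx=\one$.

\section{Equilibria and thresholds}
\label{sec-equilibria}

In this Section, we recall the two definitions of the threshold and give a test that bounds it from below.

\begin{Definition}\label{def-equilibrium}
A pair $(\bx,\bl)$ is an \emph{equilibrium} if
\begin{equation}\label{eq-equilibrium}
 \bx=\sat\left(\bA(\bx-\one)+2\cdot\one+\bR\bl\right).
\end{equation}
A \emph{generalized equilibrium} is defined in the same way, with an arbitrary $\bl\in\mathbb{R}^N$ in place of $\bR\bl$. Either is called \emph{bad} if $\bx\neq\one$.
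\end{Definition}

\begin{Definition}\label{def-threshold}
The \emph{thresholds} $\tau'$ and $\tau^*$ are the suprema of $\min(\bl)$ over the bad equilibria and over the bad generalized equilibria, respectively.
\end{Definition}

These are the values of Problems III.1 and IV.1 in \cite{TBF}. Note that $\tau'$ is finite: $(-\one,-\one)$ is a bad equilibrium, while the right side of \eqref{eq-equilibrium} equals $\one$ whenever $\min(\bl)\geq3$.

For a real number $\mu$, define
\begin{equation}
 F_\mu(\bx)\triangleq\sat\left(\bA(\bx-\one)+(2+\mu)\one\right).
\end{equation}
This map of $[-1,1]^N$ into itself is continuous. It preserves the order, because $\bA$ is nonnegative.

\begin{Theorem}\label{thm-test}
Let $\bz\in[-1,1]^N$ satisfy $\bz\neq\one$ and $\bz\geq F_\mu(\bz)$. Then a bad equilibrium $(\bx,\mu\one)$ exists, and so $\mu\leq\tau'$.
\end{Theorem}
\begin{IEEEproof}
Applying $F_\mu$ repeatedly, we get
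\begin{equation}
 \bz\geq F_\mu(\bz)\geq F_\mu(F_\mu(\bz))\geq\cdots\geq-\one\,.
\end{equation}
The limit $\bx$ satisfies $\bx=F_\mu(\bx)$ by continuity, and $\bx\neq\one$ because $\bx\leq\bz$. Since $\bR\one=\one$, the pair $(\bx,\mu\one)$ is a bad equilibrium.
\end{IEEEproof}

\begin{Corollary}\label{cor-equal}
$\tau'=\tau^*$.
\end{Corollary}
\begin{IEEEproof}
A bad generalized equilibrium $(\bx,\bl)$ satisfies $\bx\geq F_{\min(\bl)}(\bx)$, so $\tau^*\leq\tau'$ by Theorem \ref{thm-test}. A bad equilibrium $(\bx,\bl)$ gives the bad generalized equilibrium $(\bx,\bR\bl)$, with $\min(\bR\bl)\geq\min(\bl)$, so $\tau'\leq\tau^*$.
\end{IEEEproof}

We denote the common value by $\tau$.

\section{Convergence above threshold}
\label{sec-above}

We can now prove \cite[Theorem VI.1]{TBF}, with an explicit number of iterations.

\begin{Theorem}\label{thm-main}
If $\Delta\triangleq\min(\bl)-\tau>0$, every trajectory of \eqref{eq-evolution} satisfies
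\begin{equation}
 \bx^{(k)}=\one,\qquad\forall k\geq 2N/\Delta\,.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
Let $m=\min(\bl)$, and define
\begin{equation}
 \bz^{(k)}\triangleq\inf_{l\geq k}\bx^{(l)},\qquad
 g_k\triangleq\one^T\big(\bz^{(k)}-\bz^{(k-1)}\big)
\end{equation}
for $k\geq0$ and $k\geq1$, respectively. Since $\bz^{(k)}\geq\bz^{(k-1)}$ and $\bA$ is binary,
\begin{equation}\label{eq-gain}
 \bA\big(\bz^{(k)}-\bz^{(k-1)}\big)\leq g_k\one\,.
\end{equation}
For $l\geq k\geq1$, both $\bx^{(l-1)}$ and $\bx^{(l)}$ are at least $\bz^{(k-1)}$, so \eqref{eq-evolution} gives $\bx^{(l)}\geq F_m(\bz^{(k-1)})$. Taking the infimum over $l\geq k$, and then using \eqref{eq-gain}, we obtain
\begin{equation}\label{eq-key}
 \bz^{(k)}\geq F_m\big(\bz^{(k-1)}\big)\geq F_{m-g_k}\big(\bz^{(k)}\big)\,.
\end{equation}

Suppose that $\bx^{(K)}\neq\one$. For $1\leq k\leq K$ we have $\bz^{(k)}\neq\one$, so \eqref{eq-key} and Theorem \ref{thm-test} yield $m-g_k\leq\tau$, i.e., $g_k\geq\Delta$. Summing over $k$,
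\begin{equation}\label{eq-sum}
 K\Delta\leq\one^T\big(\bz^{(K)}-\bz^{(0)}\big)<2N
\end{equation}
where the last inequality is strict because $\bz^{(K)}\neq\one$. Hence $K<2N/\Delta$.
\end{IEEEproof}

In particular, no wrong limit cycle or aperiodic trajectory exists above the threshold. The exclusion of limit cycles, which precedes the theorem in \cite{TBF}, is here one of its consequences.

Theorem \ref{thm-main} also bounds the time needed by the deactivation method of \cite{TBF}. If $\tau<0$ and the channel LLRs are clipped to $\pm L_{ch}$ with $L_{ch}<|\tau|$, then $\Delta\geq|\tau|-L_{ch}$ for every received word. For instance, the AS with five VNs studied in \cite[Section VII]{TBF} has $N=12$ and a reported threshold $\tau=-1/3$. With $L_{ch}=7/31$, it is corrected within $224$ iterations of \eqref{eq-evolution}.

\section{Further properties}
\label{sec-additional}

\subsection{The threshold is attained}

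The suprema in Definition \ref{def-threshold} are written as maxima in \cite{TBF}. The next result justifies this. Since an equilibrium is a constant trajectory under every schedule, it also shows that convergence to $\one$ can fail when $\Delta=0$.

\begin{Theorem}
A bad equilibrium $(\bx,\tau\one)$ exists.
\end{Theorem}
\begin{IEEEproof}
The bad equilibrium $(-\one,-\one)$ shows that $\tau\geq-1$ and settles the case $\tau=-1$. If $\tau>-1$, take bad equilibria $(\bx_n,\bl_n)$ with $\mu_n\triangleq\min(\bl_n)\to\tau$. We have $\bx_n\geq F_{\mu_n}(\bx_n)$. At an index $j$ where $\bx_n$ is smaller than $1$, this implies
\begin{equation}
 1+\mu_n<\left[\bA(\one-\bx_n)\right]_j\leq\one^T(\one-\bx_n)\,.
\end{equation}
A limit point $\bz$ of $\{\bx_n\}$ therefore satisfies $\one^T(\one-\bz)\geq1+\tau>0$ and $\bz\geq F_\tau(\bz)$. Theorem \ref{thm-test} completes the proof.
\end{IEEEproof}

\subsection{Dependence on the margin and on the size}

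The following examples show that the number of iterations can grow linearly in $1/\Delta$, and linearly in $N$. They do not show that the product of the two is necessary. Both use parallel decoding from $\bx^{(0)}=-\one$. We view the AS as a graph on its VNs, with one edge for each CN of the second kind.

First, let the graph be a cycle, so that $\bA\one=\one$. The smallest message $t$ of an equilibrium satisfies $t\geq\sat(t+1+\min(\bl))$, which forces $t=1$ if $\min(\bl)>-1$. Thus $\tau=-1$. For $\bl=(\Delta-1)\one$ we get $\bx^{(k)}=\sat(k\Delta-1)\one$, and $\lceil2/\Delta\rceil$ iterations are needed.

Second, let the graph be a ladder with $2r+1$ rungs, $r\geq1$, so that $N=12r+2$. Its four corners receive $+1$ from outside. Consider an equilibrium with $\bl\geq\mathbf{0}$. If both messages reaching a rung from the left equal $1$, the messages along that rung are nonnegative, and so both messages leaving it to the right equal $1$. By induction and symmetry, all messages on the two rails equal $1$, and then so do those on the rungs. Hence $\tau\leq0$, and $\bl=\one$ gives $\Delta\geq1$. For this $\bl$, a VN with two inputs equal to $-1$ outputs $-1$. By induction on $k$, every VN at distance at least $k$ from all corners still emits $-1$ at iteration $k$. Therefore more than $r=(N-2)/12$ iterations are needed.

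\subsection{Other degrees, decoders and delays}

The proof of Theorem \ref{thm-main} makes little use of the form of \eqref{eq-evolution}. Let $\bA$ be any binary $N\times N$ matrix, let $\mathbf{e}\in\mathbb{R}^N$, and let $\varphi:[-1,1]\to\mathbb{R}$ be nondecreasing and $1$-Lipschitz. Fix an integer $D\geq1$ and consider, for $l\geq1$,
\begin{equation}\label{eq-general}
 x_i^{(l)}=\sat\Big(\sum_j A_{i,j}\,\varphi\big(x_j^{(t_{i,j,l})}\big)+e_i+[\bR\bl]_i\Big)
\end{equation}
with $\bx^{(0)}\in[-1,1]^N$ and $\max(0,l-D)\leq t_{i,j,l}\leq l$.

Still assuming saturated external messages, whose contribution is $\mathbf{e}$, this describes an elementary AS with arbitrary VN degrees and inputs up to $D$ iterations old. Scaled MS corresponds to $\varphi(x)=\alpha x$ with $0<\alpha\leq1$. Offset MS corresponds to $\varphi(x)=\mathrm{sign}(x)\max(|x|-\beta,0)$ with $\beta\geq0$.

\begin{Theorem}
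Let $\tau$ be the supremum of $\min(\bl)$ over those $\bl$ for which \eqref{eq-general} has a constant solution $\bx\neq\one$. If $\Delta\triangleq\min(\bl)-\tau>0$, every solution of \eqref{eq-general} satisfies $\bx^{(l)}=\one$ for all $l\geq D\lceil2N/\Delta\rceil$.
\end{Theorem}
\begin{IEEEproof}
The threshold is finite because $\bA\varphi(\bx)+\mathbf{e}$ is bounded. The map $F_\mu(\bx)\triangleq\sat(\bA\varphi(\bx)+\mathbf{e}+\mu\one)$ is continuous and preserves the order, so Theorem \ref{thm-test} holds for it with the same proof. Set $\bz^{(k)}\triangleq\inf_{l\geq kD}\bx^{(l)}$, and define $m$ and $g_k$ as before. For $k\geq1$, all inputs used at iterations $l\geq kD$ are bounded below by the corresponding entries of $\bz^{(k-1)}$. Besides,
\begin{equation}
 \bA\big(\varphi(\bz^{(k)})-\varphi(\bz^{(k-1)})\big)\leq g_k\one\,.
\end{equation}
Thus \eqref{eq-key} holds. If $\bx^{(l)}\neq\one$ for some $l\geq KD$, then $\bz^{(k)}\neq\one$ for all $k\leq K$, and \eqref{eq-sum} follows. This is impossible for $K=\lceil2N/\Delta\rceil$.
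\end{IEEEproof}

\section{Conclusions}
\label{sec-conclusions}

In this paper we derived the threshold theorem of \cite{TBF} from inequality \eqref{eq-key}: an iteration that gained less than the margin $\Delta$, with the AS not yet corrected for good, would reveal a bad equilibrium above the threshold. The same inequality bounds the correction time by $\lceil2N/\Delta\rceil$, and it carries over to scaled and offset MS decoding. Like the original theorem, these results concern the local model, in which the rest of the graph has already saturated to the correct values. We leave open whether some family of ASs needs a time of order $N/\Delta$ when $N$ and $1/\Delta$ both grow.

\end{document}
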